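# A SHORT PROOF OF DIRECTIONAL DIFFERENTIABILITY FOR EVOLUTION VARIATIONAL INEQUALITIES OF UNILATERAL OBSTACLE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider evolution variational inequalities (EVIs) in a Gelfand triple $V \hookrightarrow H \hookrightarrow V^*$, $H = L^2(\Omega,\mu)$, with a time-independent unilateral constraint and a linear, symmetric, coercive operator that is compatible with taking positive parts. By a theorem of Christof, the solution map of such a problem is directionally differentiable on $L^2(0,T;H)$: its difference quotients converge strongly in $L^q(0,T;H)$ for $1 \le q < \infty$, weakly-$\star$ in $L^\infty(0,T;H)$, and weakly in $L^2(0,T;V)$, and their limit satisfies a linearized EVI. We give a short proof of the whole theorem under its original assumptions. A backward difference quotient and a one-line Cauchy estimate replace both the Lipschitz estimate for the solution map and the pointwise construction of the derivative.

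**Key words.** Evolution variational inequality, Parabolic obstacle problem, Directional differentiability, Sensitivity analysis, Convex operator

**AMS subject classifications.** 35B30 35K85 49J40 49K40

**1. Introduction.** The subject of this note is the solution map $S : u \mapsto y$ of the obstacle-type evolution variational inequality (EVI)

$$\left.\begin{aligned} &y \in L^2(0,T;V) \cap H^1(0,T;H),\\ &y \in K \text{ a.e. in } (0,T), \quad y(0) = y_0,\\ &\int_0^T \langle y' + Ay - u, v - y\rangle_V \, dt \ge 0\\ &\forall v \in L^2(0,T;V), \quad v \in K \text{ a.e. in } (0,T). \end{aligned}\right\} \tag{P}$$

Here, $K$ is a set with a lower bound, and the hypotheses on $H$, $V$, $A$ and $K$ are listed in Assumption 2.1. Under these hypotheses, Christof [6, Theorem 4.1] showed that the difference quotients

$$\delta_\tau := \frac{S(u + \tau h) - S(u)}{\tau}, \qquad u, h \in L^2(0,T;H), \quad \tau \ne 0, \tag{1.1}$$

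converge for $\tau \searrow 0$ and that their limit solves a linearized EVI in a weak sense. We give a simpler proof of this result, which is restated as Theorem 3.1.

We first recall the existing arguments. After the work of Mignot [10] on elliptic problems and of Jarušek et al. [9] on parabolic problems with boundary constraints, the general problem (P) was treated in [6] in four stages. A Lipschitz estimate for $S$ bounds the quotients. A comparison of two rescaled EVIs shows that they are monotone in $\tau$. Their limit is constructed pointwise in time and space, and convergence in norm is recovered by Fatou's lemma, dominated convergence, a measurability argument and an interlacing of sequences. Another energy argument then yields the linearized EVI.

The shortest variant known to us deduces the monotonicity from the pointwise convexity of the solution map. Christof and Wachsmuth develop this approach, for concave maps and in the setting of quasi-variational inequalities, in [7, Theorem 4.3, Corollary 4.4]. See [2, Section 1] for a recent account. The argument in [7] still forms an extended real-valued pointwise limit, shows its integrability by a Lipschitz estimate and Fatou's lemma, and concludes by dominated convergence.

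We keep the convexity argument and remove the first and the third stage. This is possible because $S$ may also be evaluated at $u - h$. Convexity gives $\delta_{-1} \le \delta_\sigma \le \delta_\tau$ for $0 < \sigma \le \tau$, and expanding a square yields

$$\|\delta_\tau - \delta_\sigma\|_H^2 \le \|\delta_\tau - \delta_{-1}\|_H^2 - \|\delta_\sigma - \delta_{-1}\|_H^2 \quad \text{a.e. in } (0,T).$$

This one line shows that the whole family of quotients is Cauchy in $L^2(0,T;H)$ and bounded in $L^\infty(0,T;H)$ as $\tau \searrow 0$, with no stability estimate and no pointwise limit. The bound in $L^2(0,T;V)$ needs no separate proof either, since it is a special case of the inequality that leads to the linearized EVI. That inequality and the convexity of $S$ both follow from a single computation, Lemma 3.3.

The individual ingredients are not new. The use of monotone difference quotients for (P) is due to [6], and our final passage to the limit follows [6, Lemma 4.7]. Pointwise convexity of solution maps goes back to [10], see [4] for parabolic inequalities of the second kind, and we verify it with the standard test functions found in [8, Lemma 3.3]. Lemma 3.3 combines the usual comparison argument with the weak formulation of an EVI, cf. [5]. Bounding forward quotients by a backward one is classical for convex functions and convex operators, cf. [3], and the expansion of the square is the textbook proof that bounded monotone sequences in a Hilbert lattice converge. Our contribution is the observation that these elementary facts already give the full theorem.

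The note is organized as follows. Section 2 contains the assumptions and the two classical results that we quote. In Section 3, we state and prove the differentiability theorem. Section 4 comments on the scope of the argument.

**2. Setting and Preliminaries.** We work throughout with the hypotheses of [6, Assumption 2.1].

ASSUMPTION 2.1 (Standing Assumptions).

- (i) $H = L^2(\Omega,\mu)$ for a complete measure space $(\Omega,\Sigma,\mu)$. Inequalities, minima and the positive part $v^+ := \max(0,v)$ are understood $\mu$-a.e.
- (ii) $V$ is a separable Hilbert space that is continuously and densely embedded into $H$. We identify $H$ with its dual, so that $V \hookrightarrow H \hookrightarrow V^*$, and write $\langle\cdot,\cdot\rangle_V$ for the dual pairing.
- (iii) The map $v \mapsto v^+$ sends $V$ continuously into itself and satisfies $\|v^+\|_V \le C\|v\|_V$ for some constant $C$. For all $z \in L^2(0,T;V) \cap H^1(0,T;H)$,
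$$\int_0^T (z', z^+)_H \, dt = \tfrac12 \|z(T)^+\|_H^2 - \tfrac12 \|z(0)^+\|_H^2. \tag{2.1}$$
- (iv) The operator $A : V \to V^*$ is linear, continuous and symmetric, and there is a $c > 0$ with
$$\langle Av, v\rangle_V \ge c\|v\|_V^2, \qquad \langle Av, v^+\rangle_V \ge \langle Av^+, v^+\rangle_V \qquad \forall v \in V.$$
- (v) The set $K \subset V$ is non-empty, closed and convex. It contains $v_1 + z^+$ and $\min(v_1,v_2)$ whenever $v_1, v_2 \in K$ and $z \in V$.
- (vi) The final time $T > 0$ and the initial value $y_0 \in K$ are fixed.

We abbreviate

$$\mathcal H := L^2(0,T;H), \qquad \mathcal V := L^2(0,T;V), \qquad \mathcal W := \mathcal V \cap H^1(0,T;V^*),$$

$$\mathcal K := \{z \in \mathcal W \mid z \in K \text{ a.e. in } (0,T)\},$$

and

$$\langle g, z\rangle := \int_0^T \langle g, z\rangle_V \, dt, \qquad Lz := z' + Az, \qquad a(z) := \langle Az, z\rangle.$$

The operator $L : \mathcal W \to L^2(0,T;V^*)$ is linear and continuous. The quadratic form $a$ is continuous on $\mathcal V$ and satisfies $a(z) \ge c\|z\|_{\mathcal V}^2$, so it is convex and weakly lower semicontinuous. By (iii), $z \in \mathcal V$ implies $z^+ \in \mathcal V$. Inequalities between elements of $\mathcal H$ are meant for almost all $t$.

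We call $v \in \mathcal V$ *admissible* if $v \in K$ a.e. in $(0,T)$. The inequality in (P) then says that $\langle Ly - u, v - y\rangle \ge 0$ for all admissible $v$.

Beyond basic functional analysis, we use two classical results. The first serves only to define $S$.

**THEOREM 2.2.** *Under Assumption 2.1, the following statements hold.*

- (i) *For each $u \in \mathcal H$, the problem (P) has exactly one solution $S(u)$* [1, Theorems 4.1, 4.2].
- (ii) *The space $\mathcal W$ embeds continuously into $C([0,T];H)$, and all $z \in \mathcal W$ and $s \in [0,T]$ satisfy* [11, Theorem 10.9]
$$\int_0^s \langle z', z\rangle_V \, dt = \tfrac12\|z(s)\|_H^2 - \tfrac12\|z(0)\|_H^2. \tag{2.2}$$

**3. Directional Differentiability of the Solution Map.** The result to be proved reads as follows.

**THEOREM 3.1** (Christof [6, Theorem 4.1]). *Let Assumption 2.1 hold and let $u, h \in L^2(0,T;H)$. Then there is a unique $\delta =: S'(u;h)$ in $L^\infty(0,T;H) \cap L^2(0,T;V)$ such that, as $\tau \searrow 0$, the quotients (1.1) satisfy*

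$$\begin{gathered} \delta_\tau \overset{\star}{\rightharpoonup} \delta \text{ in } L^\infty(0,T;H), \qquad \delta_\tau \rightharpoonup \delta \text{ in } L^2(0,T;V),\\ \delta_\tau \to \delta \text{ in } L^q(0,T;H) \quad \forall\, 1 \le q < \infty. \end{gathered} \tag{3.1}$$

*Moreover,*

$$\left.\begin{aligned} &\delta \in T^{\mathrm{tan}}_{\mathcal K, L^2}(y) \cap \varphi^\perp,\\ &\int_0^T \langle z' + A\delta - h, z - \delta\rangle_V \, dt + \tfrac12\|z(0)\|_H^2 \ge 0\\ &\forall z \in \mathrm{cl}_{\mathcal W}\big(T^{\mathrm{rad}}_{\mathcal K}(y) \cap \varphi^\perp\big), \end{aligned}\right\} \tag{3.2}$$

*where $y := S(u)$, $\varphi := y' + Ay - u$, $\varphi^\perp := \{z \in \mathcal V \mid \langle\varphi, z\rangle = 0\}$, and*

$$T^{\mathrm{rad}}_{\mathcal K}(y) := \mathbb R^+(\mathcal K - y), \qquad T^{\mathrm{tan}}_{\mathcal K, L^2}(y) := \mathrm{cl}_{\mathcal V}\big(T^{\mathrm{rad}}_{\mathcal K}(y)\big).$$

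REMARK 3.2. It is noted in [6, Remark 4.2(iii)] that the theorem and the Lipschitz continuity of $S$ together imply Hadamard directional differentiability. For completeness, we derive this consequence in Corollary 3.7, after the proof of the theorem is finished.

From now on, $u$, $h$, $y$ and $\varphi$ are as in Theorem 3.1. Its proof needs only one integration by parts, which we carry out first.

LEMMA 3.3. *Let $f \in \mathcal H$, $v \in \mathcal K$ and $w := S(f) - v$. Then*

$$a(e) \le \langle f - Lv, e\rangle + \tfrac12\|w(0)\|_H^2 \tag{3.3}$$

*holds for $e = w$. If $v \in H^1(0,T;H)$, then it also holds for $e = w^+$.*

*Proof.* The function $S(f) - e$ equals $v$ or $\min(S(f), v)$ and is therefore admissible. Testing the EVI for $S(f)$ with it gives $\langle LS(f) - f, e\rangle \le 0$, that is,

$$\langle w', e\rangle + \langle Aw, e\rangle \le \langle f - Lv, e\rangle.$$

The first term is at least $-\frac12\|w(0)\|_H^2$, by (2.2) if $e = w$ and by (2.1) if $e = w^+$. The second is at least $a(e)$ by Assumption 2.1(iv). $\square$

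The choice $e = w^+$ orders the difference quotients, including the backward quotient $\delta_{-1} = S(u) - S(u-h)$.

LEMMA 3.4. *If $0 < \sigma \le \tau$, then $\delta_{-1} \le \delta_\sigma \le \delta_\tau$.*

*Proof.* Given $f_1, f_2 \in \mathcal H$ and $\theta \in [0,1]$, put

$$f := (1-\theta)f_1 + \theta f_2, \qquad v := (1-\theta)S(f_1) + \theta S(f_2), \qquad e := (S(f) - v)^+.$$

Since $S(f_i) + e$ is admissible, we have $\langle f_i - LS(f_i), e\rangle \le 0$ for $i = 1,2$, and hence $\langle f - Lv, e\rangle \le 0$. As $v \in \mathcal K \cap H^1(0,T;H)$ and $v(0) = y_0$, (3.3) gives $a(e) \le 0$. Thus $e = 0$, which is the convexity inequality $S(f) \le v$. Applied to

$$u + \sigma h = \Big(1 - \frac{\sigma}{\tau}\Big)u + \frac{\sigma}{\tau}(u + \tau h) \qquad \text{and} \qquad u = \frac{\sigma}{1+\sigma}(u - h) + \frac{1}{1+\sigma}(u + \sigma h),$$

it reads $y + \sigma\delta_\sigma \le y + \sigma\delta_\tau$ and $y \le y + \frac{\sigma}{1+\sigma}(\delta_\sigma - \delta_{-1})$, respectively. $\square$

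The existence of the derivative now follows without any further use of the EVI.

LEMMA 3.5. *There is a $\delta \in L^\infty(0,T;H)$ such that, as $\tau \searrow 0$, $\delta_\tau$ converges to $\delta$ strongly in $L^q(0,T;H)$ for all $1 \le q < \infty$ and weakly-$\star$ in $L^\infty(0,T;H)$.*

*Proof.* Let $0 < \sigma \le \tau$. By Lemma 3.4, the functions $\delta_\tau - \delta_\sigma$ and $\delta_\sigma - \delta_{-1}$ are non-negative, and so is their inner product in $H$. Expanding the squared norm of their sum, we obtain

$$\|\delta_\tau - \delta_\sigma\|_H^2 \le \|\delta_\tau - \delta_{-1}\|_H^2 - \|\delta_\sigma - \delta_{-1}\|_H^2 \quad \text{a.e. in } (0,T). \tag{3.4}$$

Integration gives $\|\delta_\tau - \delta_\sigma\|_{\mathcal H}^2 \le m(\tau) - m(\sigma)$, where $m(\tau) := \|\delta_\tau - \delta_{-1}\|_{\mathcal H}^2$. In particular, the non-negative function $m$ is non-decreasing, so it has a finite limit as $\tau \searrow 0$. Therefore $\{\delta_\tau\}$ is Cauchy in $\mathcal H$ as $\tau \searrow 0$. Let $\delta$ be its limit.

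Next, take $\tau = 1$ in (3.4). This shows that all $\delta_\sigma$, $0 < \sigma \le 1$, lie in the closed ball of $L^\infty(0,T;H)$ with center $\delta_1$ and radius $R := \|\delta_1 - \delta_{-1}\|_{L^\infty(0,T;H)}$. Here we use $\delta_{\pm1} \in \mathcal W \subset C([0,T];H)$. This ball is closed in $\mathcal H$, so it also contains $\delta$. Consequently, for $2 < q < \infty$ and $0 < \tau \le 1$,

$$\|\delta_\tau - \delta\|_{L^q(0,T;H)}^q \le (2R)^{q-2}\,\|\delta_\tau - \delta\|_{\mathcal H}^2 \to 0.$$

For $q \le 2$, convergence follows from $\mathcal H \hookrightarrow L^q(0,T;H)$. Finally, $\int_0^T (g, \delta_\tau - \delta)_H \, dt \to 0$ holds for all $g \in \mathcal H$. By density and the bound $\|\delta_\tau - \delta\|_{L^\infty(0,T;H)} \le 2R$, it holds for all $g \in L^1(0,T;H)$. $\square$

All remaining assertions come from the choice $e = w$ in Lemma 3.3.

LEMMA 3.6. *The limit $\delta$ belongs to $\mathcal V$ and satisfies (3.2), and $\delta_\tau \rightharpoonup \delta$ in $\mathcal V$ as $\tau \searrow 0$.*

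*Proof.* Let $z \in T^{\mathrm{rad}}_{\mathcal K}(y) \cap \varphi^\perp$. Since $\mathcal K$ is convex and contains $y$, we have $v := y + \tau z \in \mathcal K$ for all small $\tau > 0$. For $f := u + \tau h$, the quantities in Lemma 3.3 are

$$w = \tau(\delta_\tau - z), \qquad w(0) = -\tau z(0), \qquad f - Lv = \tau(h - Lz) - \varphi.$$

Dividing (3.3) by $\tau^2$ and using $\langle\varphi, z\rangle = 0$, we find

$$a(\delta_\tau - z) + \frac1\tau\langle\varphi, \delta_\tau\rangle \le \langle h - Lz, \delta_\tau - z\rangle + \tfrac12\|z(0)\|_H^2. \tag{3.5}$$

Both terms on the left are non-negative, the second because $y + \tau\delta_\tau$ is admissible in the EVI for $y$.

First take $z = 0$. The right-hand side of (3.5) is then $(h, \delta_\tau)_{\mathcal H}$, which converges by Lemma 3.5. Hence $\delta_\tau$ stays bounded in the Hilbert space $\mathcal V$, and $\langle\varphi, \delta_\tau\rangle \to 0$. As $\mathcal V \hookrightarrow \mathcal H$, the only possible weak accumulation point in $\mathcal V$ is $\delta$. It follows that $\delta \in \mathcal V$, that $\delta_\tau \rightharpoonup \delta$ in $\mathcal V$, and that $\delta \in \varphi^\perp$. The set $T^{\mathrm{tan}}_{\mathcal K, L^2}(y)$ is closed and convex in $\mathcal V$ and contains all $\delta_\tau$, $\tau > 0$, so it contains $\delta$ as well.

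For general $z$, we drop the second term in (3.5) and let $\tau \searrow 0$. The weak lower semicontinuity of $a$ yields

$$0 \le \langle h - Lz, \delta - z\rangle - a(\delta - z) + \tfrac12\|z(0)\|_H^2 = \langle z' + A\delta - h, z - \delta\rangle + \tfrac12\|z(0)\|_H^2.$$

The last expression is continuous in $z \in \mathcal W$ by Theorem 2.2(ii). The inequality thus extends to the closure in (3.2). $\square$

Since limits are unique, Lemmas 3.5 and 3.6 prove Theorem 3.1. We end this section with the consequence announced in Remark 3.2.

COROLLARY 3.7 (Hadamard Directional Differentiability). *In the situation of Theorem 3.1, let $h_n \to h$ in $\mathcal H$ and $\tau_n \searrow 0$. Then $(S(u + \tau_n h_n) - S(u))/\tau_n \to \delta$ in $L^q(0,T;H)$ for all $1 \le q < \infty$.*

*Proof.* We use the standard stability argument, cf. [6, Theorem 2.3]. For $f_1, f_2 \in \mathcal H$ and $s \in (0,T]$, put $w := S(f_1) - S(f_2)$ and $e := \mathbf 1_{(0,s)}w$. Testing the two EVIs with the admissible functions $S(f_1) - e$ and $S(f_2) + e$ and adding gives $\langle Lw, e\rangle \le \langle f_1 - f_2, e\rangle$. By (2.2) and $w(0) = 0$,

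$$\tfrac12\|w(s)\|_H^2 \le \|f_1 - f_2\|_{L^1(0,T;H)}\,\|w\|_{L^\infty(0,T;H)}.$$

Hence $\|w\|_{L^\infty(0,T;H)} \le 2\|f_1 - f_2\|_{L^1(0,T;H)}$. The quotient in the statement therefore differs from $\delta_{\tau_n}$ by at most $2\|h_n - h\|_{L^1(0,T;H)}$ in $L^\infty(0,T;H)$, and the assertion follows from (3.1). $\square$

**4. Concluding Remarks.** The proof shows which properties of (P) are responsible for which parts of Theorem 3.1. The strong and the weak-$\star$ convergence in (3.1) require only that $\tau \mapsto S(u + \tau h)$ is a pointwise convex map from $\mathbb R$ into $L^\infty(0,T;H)$. Once the limit exists, the weak convergence in $L^2(0,T;V)$ and the linearized problem (3.2) follow from (3.5), which does not involve the order. The convexity argument depends on the constraint being unilateral, so our proof does not cover two-sided constraints. For the classical bilateral parabolic obstacle problem, we refer to [2].
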